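\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{\Large\bf A Single-Envelope Proof of Safety with Respect to a Budget for Cyber-Physical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cyber-physical system (CPS) whose controller is compromised may leave its safe set before the controller is recovered. Niu, Al Maruf, Clark, Mertoguno, and Poovendran gave four conditions under which the cost of this excursion stays within a budget and the state returns to a safety margin in time. In this paper, we give a shorter proof of their theorem. One comparison shows that the safety function stays above a piecewise linear envelope, and one change of variables bounds the cost. The proof uses no invariance theorem, and shows that their control barrier function condition can be deleted. Like the original proof, it assumes that the recovered policy acts as a continuous-time feedback, that the closed-loop equation holds at the recovery deadline (automatic for continuous policies), and that the two margins are not both zero. Scalar case studies show that the bounds are attained and that none of these three conventions can be dropped.
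\end{abstract}

\section{Introduction}\label{sec:intro}

Cyber-physical systems (CPS) can be damaged through attacks on their controllers. Cyber resilient architectures (CRAs) such as BFT++ \cite{bft} and YOLO \cite{yolo} limit the damage by restoring or restarting the controller within a bounded time. The plant must then withstand arbitrary inputs until the controller is back, and regain its margin before the next intrusion.

Niu et al.\ \cite{source} analyzed these architectures within one model. Their main result \cite[Thm.~1]{source} bounds the cost accumulated outside the safe set during an attack cycle. Its proof first derives one linear bound on the safety function for the attack and another for the recovery. It then invokes a control barrier function (CBF) theorem to keep the state inside the margin. Finally, it partitions the attack phase at the times when the state meets the boundary of the safe set, and estimates the costs of the two phases separately.

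In this paper, we replace these steps by a single inequality between the safety function and a fixed envelope. Our observation is that a trajectory can fall below the envelope only inside the band where the two rate conditions apply, and there they forbid it. We work under the conventions of the original proof, which are made explicit in Section~\ref{sec:timing}: continuous-time feedback from the recovery deadline on, and margins that are not both zero. The contributions are as follows.
\begin{itemize}
\item We prove all conclusions of \cite[Thm.~1]{source} by one comparison and one change of variables, using only elementary calculus.
\item We show by the same proof that the CBF condition of that theorem is unnecessary.
\item We give examples in which the bounds are attained, and examples in which the theorem fails once a convention is removed.
\end{itemize}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} recalls the model. Section~\ref{sec:framework} defines the envelope. The theorem and its proof are in Section~\ref{sec:analysis}. Section~\ref{sec:cases} gives the case studies, and Section~\ref{sec:conclusion} closes the paper.

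\section{Related Work}\label{sec:related}

The closest work is \cite{source}. The model, the theorem, and the two sloping pieces of our envelope \cite[Eqns.~(5), (6)]{source} are due to its authors. We are not aware of another proof of their budget bound.

Later papers on CRAs treat strict safety, where the safe set is never left. They cover higher relative degree \cite{timing} and interconnected systems \cite{index,badr}. The corresponding results in \cite{index,badr} retain a CBF condition and obtain invariance of the margin from \cite{ames}. The proof of \cite[Prop.~1]{index} excludes an exit from the safe set by contradiction, and \cite{badr} already bounds the degradation rate only on the band between the margin and the boundary.

Our technique is classical. Comparison with a lower function by examining a crossing time is standard for differential inequalities \cite[\S 9]{walter}, and scalar comparison was used in \cite{konda} to remove regularity assumptions from barrier functions. Our envelope can be viewed as a time-varying barrier \cite{lindemann}. Such barriers have also been used to prescribe recovery times \cite{tubes,exact}. What we add is that one such comparison yields the whole theorem of \cite{source}, from fewer hypotheses. None of the cited results is used in our proof.

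\section{System Model and Problem Formulation}\label{sec:model}

We follow the notation of \cite{source}. The plant has state $x_t\in\mathcal X\subseteq\mathbb R^n$, input $u_t$ in a box $\mathcal U\subset\mathbb R^m$, and dynamics
\begin{equation}\label{eq:dyn}
\dot x_t=f(x_t)+g(x_t)u_t,
\end{equation}
with $f$ and $g$ Lipschitz. The safe set $\mathcal C=\{x\in\mathcal X:h(x)\ge0\}$ is compact, and $h:\mathbb R^n\to\mathbb R$ is continuously differentiable. A control policy is a map $\mu:\mathcal X\to\mathcal U$. The cyber subsystem counts time in epochs of length $\delta>0$.

An \emph{attack cycle} $[t_1,t_2]$ runs from one intrusion to the first intrusion after the controller has been recovered. Its length is $A=t_2-t_1$. Cost accrues at rate $L(h(x_t))$, where
\begin{equation}\label{eq:cost}
L(r)=\begin{cases}L_1(-r),& r<0,\\ 0,& r\ge0,\end{cases}
\end{equation}
and $L_1:\mathbb R_{>0}\to\mathbb R_{\ge0}$ is non-decreasing. Thus $L$ is non-increasing on $\mathbb R$.

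\begin{definition}[\cite{source}]
The plant is \emph{safe with respect to budget $B$} on the attack cycle $[t_1,t_2]$ if
\begin{equation}\label{eq:budget}
J=\int_{t_1}^{t_2}L(h(x_t))\dd t\le B.
\end{equation}
\end{definition}

For margins $c,d\ge0$, we write
\begin{align*}
\mathcal C_1&=\{x\in\mathcal X:h(x)\ge c\},\\
\mathcal D&=\{x\in\mathcal X:h(x)\ge -d\}.
\end{align*}
We call $\mathcal D\setminus\mathcal C_1$, on which $-d\le h<c$, the \emph{band}.

\begin{problem}
Show that the conditions of \cite[Thm.~1]{source} imply \eqref{eq:budget}, keep the state in $\mathcal D$, and return it to $\mathcal C_1$ within the stated time.
\end{problem}

\section{Proposed Comparison Framework}\label{sec:framework}

This section first records what the theorem needs from the architecture, and then introduces the envelope.

\subsection{Timing Behavior of an Attack Cycle}\label{sec:timing}

The hybrid system of \cite{source} enters the theorem only through a deadline. After an intrusion, the controller is corrupted, under restoration, or rebooting for at most $N\ge1$ epochs. It then runs $\mu$ for the rest of the cycle. We denote the deadline by $T=t_1+N\delta$.

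\begin{assumption}\label{as:cycle}
The trajectory is absolutely continuous and satisfies \eqref{eq:dyn} almost everywhere, with $u_t\in\mathcal U$. For $t\in[T,t_2]$ we have $u_t=\mu(x_t)$, and \eqref{eq:dyn} holds at $t=T$ with the derivative taken from the right.
\end{assumption}

The input before $T$ is arbitrary, so earlier recovery is included. The requirement at $t=T$ is automatic when $\mu$ is continuous. In particular, it holds for the polynomial policies synthesized in \cite{source}, and for the Lipschitz policies required by \cite[Thm.~2]{ames}, which the original proof invokes. Although \cite{source} describes inputs held over each epoch, its proof uses $u_t=\mu(x_t)$ at every instant after recovery, and so does ours.

We also take $c+d>0$, since condition \eqref{eq:d} below and the original proof both divide by $c+d$. Section~\ref{sec:cases} shows that the theorem is false for held inputs, without the requirement at $T$, or with $c=d=0$.

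\subsection{The Envelope}

Given a recovery time $\tau>0$, define the positive rates $a=\frac{c+d}{N\delta}$ and $b=\frac{c+d}{\tau}$, and let
\begin{equation*}
\ell(t)=\begin{cases}
c-a(t-t_1),& t_1\le t\le T,\\
-d+b(t-T),& T\le t\le T+\tau,\\
c,& t\ge T+\tau.
\end{cases}
\end{equation*}
The envelope $\ell$ falls from $c$ to $-d$ at speed $a$, climbs back at speed $b$, and then rests at $c$. It takes values in $[-d,c]$, and equals $-d$ only at $t=T$.

\section{Analysis of the Proposed Framework}\label{sec:analysis}

We now state and prove the theorem. Conditions \eqref{eq:a}--\eqref{eq:d} are those of \cite{source}, with the same numbers. We have only added the two terms of \eqref{eq:d} together and used that $h-c$ and $h+d$ have the same gradient as $h$. The function $\alpha$ is of extended class $\mathcal K$, and we abbreviate $\dot h(x,u)=\frac{\partial h}{\partial x}(x)\big(f(x)+g(x)u\big)$.

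\begin{theorem}[{\cite[Thm.~1]{source}}]\label{thm:main}
Let $c,d\ge0$ with $c+d>0$, let $\tau>0$, and let $\mu$ be a policy such that
\begin{subequations}\label{eq:cond}
\begin{align}
&\dot h(x,u)\ge-\frac{c+d}{N\delta},\quad\forall (x,u)\in\mathcal D\times\mathcal U,\label{eq:a}\\
&\dot h(x,\mu(x))\ge\frac{c+d}{\tau},\quad\forall x\in\mathcal D\setminus\mathcal C_1,\label{eq:b}\\
&\dot h(x,\mu(x))\ge-\alpha(h(x)-c),\quad\forall x\in\mathcal C_1,\label{eq:c}\\
&\frac{N\delta+\tau}{c+d}\int_0^dL_1(r)\dd r\le B.\label{eq:d}
\end{align}
\end{subequations}
Consider an attack cycle that satisfies Assumption~\ref{as:cycle}, with $x_{t_1}\in\mathcal C_1$ and $A\ge\tau+N\delta$. Then $J\le B$, $x_t\in\mathcal D$ for all $t\in[t_1,t_2]$, and $x_t\in\mathcal C_1$ for all $t\in[t_1+N\delta+\tau,t_2]$.

Moreover, the conclusions still hold if \eqref{eq:c} is deleted and \eqref{eq:a} is required only for $x\in\mathcal D\setminus\mathcal C_1$.
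\end{theorem}

\begin{proof}
Let $y(t)=h(x_t)$. It is absolutely continuous, with $\dot y=\dot h(x_t,u_t)$ almost everywhere. We first show that $y\ge\ell$ on $[t_1,t_2]$, and then read off the conclusions.

\emph{Step 1.} Suppose $y(t')<\ell(t')$ for some $t'$. Since $y(t_1)\ge c=\ell(t_1)$, there is a last time $s<t'$ with $y(s)=\ell(s)$, and
\begin{equation}\label{eq:below}
y<\ell\le c\quad\text{on }(s,t'].
\end{equation}
Also, $y\ge-d$ on $(s,s']$ for some $s'\in(s,t']$. If $s\ne T$, this follows from $y(s)>-d$ by continuity. If $s=T$, then $y(s)=-d$, so $x_T$ is in the band and the right derivative of $y$ at $T$ is positive by \eqref{eq:b}.

The state is therefore in the band throughout $(s,s']$. Almost everywhere on this interval, \eqref{eq:a} gives $\dot y\ge-a=\dot\ell$ before $T$, and \eqref{eq:b} gives $\dot y\ge b\ge\dot\ell$ after $T$. Integrating from $s$ yields $y(s')\ge\ell(s')$, which contradicts \eqref{eq:below}.

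\emph{Step 2.} We have $y\ge\ell\ge-d$ throughout the cycle, and $y\ge\ell=c$ from $T+\tau$ on. These are the two claims about $x_t$. Finally, $L$ is non-increasing, and $\ell$ crosses $[-d,c]$ once at speed $a$ and once at speed $b$ before resting where $L=0$. Hence
\begin{align*}
J\le\int_{t_1}^{t_2}L(\ell(t))\dd t&=\Big(\frac1a+\frac1b\Big)\int_{-d}^{c}L(r)\dd r\\
&=\frac{N\delta+\tau}{c+d}\int_0^dL_1(r)\dd r\le B.\qedhere
\end{align*}
\end{proof}

This argument needs no invariance theorem, because the flat part of $\ell$ is handled together with the sloping parts. It does not enumerate boundary crossings, because costs are compared pointwise. It also checks that the state is in $\mathcal D$ before integrating \eqref{eq:a} or \eqref{eq:b}, a point left implicit in \cite{source}. Since \eqref{eq:c} is never used, the sum-of-squares constraint that encodes it \cite[Eqn.~(8c)]{source} can be omitted from the synthesis program.

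The guarantee extends to repeated attacks, and to strict safety, as follows.

\begin{corollary}
Let $c,d\ge0$ with $c+d>0$, $\tau>0$, and $\mu$ satisfy \eqref{eq:a}, \eqref{eq:b}, and \eqref{eq:d}. Suppose $x_0\in\mathcal C_1$ and $u_t=\mu(x_t)$ until the first intrusion. If every attack cycle satisfies Assumption~\ref{as:cycle} and has length at least $\tau+N\delta$, then $J\le B$ on every cycle. If $d=0$, the state also remains in $\mathcal C$ from time $0$ through every cycle.
\end{corollary}

\begin{proof}
Before the first intrusion, Step 1 applies with $\ell\equiv c>-d$, so the state stays in $\mathcal C_1$. By Theorem~\ref{thm:main}, a cycle that starts in $\mathcal C_1$ ends in $\mathcal C_1$, and we conclude by induction. When $d=0$, we have $\mathcal D=\mathcal C$.
\end{proof}

\section{Case Studies}\label{sec:cases}

This section shows that the bounds are attained and that the conventions of Section~\ref{sec:timing} are needed. It plays no part in the proof. The first three scenarios use the scalar plant
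\begin{equation*}
\dot x=\min\{1,c+2-x\}\,u,\qquad h(x)=x,
\end{equation*}
with $\mathcal X=(-\infty,c+2]$ and $\mathcal U=[-a,b]$. Here $\dot x=u$ for $x\le c+1$, and \eqref{eq:a} holds. We take $B$ equal to the left side of \eqref{eq:d}.

\emph{\underline{Scenario I: The bounds are attained.}} The policy $\mu\equiv b$ satisfies \eqref{eq:b} and \eqref{eq:c}. Start at $x_{t_1}=c$, and let the adversary apply $u=-a$ until $T$. Then $x_t=\ell(t)$ up to $T+\tau$, and $x_t\ge c$ afterwards. The state reaches the level $-d$, returns to $\mathcal C_1$ exactly at $T+\tau$, and incurs $J=B$.

\emph{\underline{Scenario II: The input is held over each epoch.}} Let $c=0$, $d=N=\delta=\tau=1$, and $L_1\equiv1$, so that $a=b=1$ and $B=2$. The policy $\mu(x)=\max\{-1,\min\{1,1-4x\}\}$ satisfies \eqref{eq:b}, and satisfies \eqref{eq:c} with $\alpha(r)=4r$. Start at $x_{t_1}=1/2$, and let the adversary apply $u=-1$ for one epoch. If $\mu$ is then sampled and held, the sampled states alternate between $-1/2$ and $1/2$. Half of every epoch is spent outside $\mathcal C$, so $J=A/2>B$ for every integer $A\ge5$. Held inputs thus require additional conditions; see \cite{hold} for results of that kind on CBFs.

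\emph{\underline{Scenario III: The dynamics fail at the deadline.}} Let $\mu(x)=b$ for $x\ge-d$ and $\mu(x)=-a$ otherwise, so that \eqref{eq:b} and \eqref{eq:c} hold. The trajectory $x_t=c-a(t-t_1)$ satisfies the closed-loop equation at every $t>T$, yet leaves $\mathcal D$. It violates Assumption~\ref{as:cycle} only at the instant $T$.

\emph{\underline{Scenario IV: Both margins vanish.}} Suppose we allow $c=d=0$ by reading the left side of \eqref{eq:d} as zero. Take $\dot x=u$ on $\mathbb R$, $\mathcal U=[-1,1]$, and $h(x)=-x^2$. The band is empty and the gradient of $h$ vanishes on $\mathcal D=\mathcal C_1=\{0\}$, so \eqref{eq:cond} holds for any policy. The input $u=1$ nevertheless leaves $\mathcal D$ at once. The choice $c=d=0$, which \cite{source} mentions for the simplex architecture, is therefore a separate invariance question. It needs a further hypothesis, such as the nonvanishing gradient in \cite[Thm.~2]{ames}.

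\section{Conclusion}\label{sec:conclusion}

In this paper, we gave a short proof of the safety theorem of \cite{source}, under Assumption~\ref{as:cycle} and $c+d>0$. We compared the safety function with one piecewise linear envelope, from which the containment, the return time, and the cost bound all followed. The proof showed that the CBF condition can be removed. Scalar examples showed that the bounds are attained and that the stated conventions are needed.

\begin{thebibliography}{99}

\bibitem{bft} J.~S. Mertoguno, R.~M. Craven, M.~S. Mickelson, and D.~P. Koller, ``A physics-based strategy for cyber resilience of CPS,'' in \emph{Proc. SPIE}, vol.~11009, 2019.

\bibitem{yolo} M.~A. Arroyo, M.~T.~I. Ziad, H.~Kobayashi, J.~Yang, and S.~Sethumadhavan, ``YOLO: Frequently resetting cyber-physical systems for security,'' in \emph{Proc. SPIE}, vol.~11009, 2019.

\bibitem{source} L.~Niu, A.~Al~Maruf, A.~Clark, J.~S. Mertoguno, and R.~Poovendran, ``An analytical framework for control synthesis of cyber-physical systems with safety guarantee,'' arXiv:2204.00514, 2022.

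\bibitem{timing} A.~Al~Maruf, L.~Niu, A.~Clark, J.~S. Mertoguno, and R.~Poovendran, ``A timing-based framework for designing resilient cyber-physical systems under safety constraint,'' arXiv:2208.14282, 2022.

\bibitem{index} L.~Niu, A.~Al~Maruf, A.~Clark, J.~S. Mertoguno, and R.~Poovendran, ``A compositional resilience index for computationally efficient safety analysis of interconnected systems,'' arXiv:2304.02058, 2023.

\bibitem{badr} E.~Badr and A.~Al~Maruf, ``A scalable design approach to resilient architectures for interconnected cyber-physical systems: Safety guarantees under multiple attacks,'' arXiv:2510.01541, 2025.

\bibitem{ames} A.~D. Ames, S.~Coogan, M.~Egerstedt, G.~Notomista, K.~Sreenath, and P.~Tabuada, ``Control barrier functions: Theory and applications,'' in \emph{European Control Conference}, 2019, arXiv:1903.11199.

\bibitem{walter} W.~Walter, \emph{Ordinary Differential Equations}. Springer, 1998.

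\bibitem{konda} R.~Konda, A.~D. Ames, and S.~Coogan, ``Characterizing safety: Minimal control barrier functions from scalar comparison systems,'' arXiv:1908.09323, 2019.

\bibitem{lindemann} L.~Lindemann and D.~V. Dimarogonas, ``Control barrier functions for signal temporal logic tasks,'' \emph{IEEE Control Systems Letters}, vol.~3, no.~1, 2019.

\bibitem{tubes} D.~Gadginmath, A.~Allibhoy, and F.~Pasqualetti, ``Constricting tubes for prescribed-time safe control,'' arXiv:2603.17003, 2026.

\bibitem{exact} Y.~Chen, C.~G. Cassandras, W.~Xiao, and A.~Li, ``Exact-time safety recovery using time-varying control barrier functions with optimal barrier tracking,'' arXiv:2603.19119, 2026.

\bibitem{hold} G.~Bahati, P.~Ong, and A.~D. Ames, ``Sample-and-hold safety with control barrier functions,'' arXiv:2304.08685, 2023.

\end{thebibliography}

\end{document}
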